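# Global Asymptotic Controllability Implies Input to State Stabilization for Disturbances in the Lie Algebra of the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every globally asymptotically controllable control affine system can be made input to state stable, for sampling and Euler solutions, with respect to both actuator errors and unmatched disturbances acting along the Lie algebra of the input vector fields. The feedback is static, locally bounded, and possibly discontinuous, and it tolerates small observation errors. It retains a given exponential open loop estimate up to an arbitrarily small loss. The gain for actuator errors can be prescribed freely, and the gain for unmatched disturbances can be prescribed above any positive threshold. Away from the origin, the sampled controls converge strongly along each Euler solution. For analytic input fields in dimension at least two, the Lie algebra condition is necessary for these estimates to be attainable for every drift. Nonlinear actuators are also treated.

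## 1. Introduction

Input to state stability (ISS), introduced by Sontag in [19], is the standard way to quantify the response of a nonlinear system to persistent disturbances. We study it for systems

$$\dot x=f(x)+G(x)v,\qquad x\in\mathbb R^n,\ v\in\mathbb R^m,\tag{1.1}$$

with $f$ and $G$ locally Lipschitz and $f(0)=0$. By [19, 20], a continuous stabilizer for (1.1) can be redesigned to give ISS with respect to actuator errors. Continuous stabilizers need not exist [5]. Malisoff, Rifford, and Sontag [14] proved that global asymptotic controllability (GAC) is enough, if one allows discontinuous feedback and uses sampling solutions, as in [7], and their limits, called Euler solutions.

Actuator errors are *matched*: they act through the columns of $G$. Here we consider the closed loop

$$\dot x=f(x)+G(x)\,[K(x+e)+u]+p(x,d),\tag{1.2}$$

in which $e$ is an observation error, $u$ is an actuator error, and $d$ is a further disturbance. The map $p$ is locally Lipschitz and $p(x,0)=0$. The method of [14, 19] keeps a control Lyapunov function (CLF) of (1.1) and raises the gain. That method fails for unmatched $p$ (see §4), so we build a new CLF.

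Let $\mathcal G$ be the smallest family of vector fields that contains the columns of $G$ and the Lie bracket of any two of its $C^2$ members. Set $\mathcal L(x)=\operatorname{span}\{X(x):X\in\mathcal G\}$. For smooth $G$, this is the Lie algebra of the input fields evaluated at $x$. We replace matching by the condition

$$p(x,d)\in\mathcal L(x)\qquad\text{for all }x\ne0\text{ and all }d.\tag{1.3}$$

No rank condition is imposed on $\mathcal L$. If $\mathcal L(x)=\mathbb R^n$ for all $x\neq0$, then every $p$ qualifies.

Call $\omega:\mathbb R^n\to[0,\infty)$ a *size function* if it is continuous, positive definite, and proper. For $M\ge1$ and $\mu>0$, we say that (1.1) is *GAC with data* $(\omega,M,\mu)$ if each initial state $x_o$ has a control, bounded in terms of $|x_o|$, for which

$$\omega(x(t))\le M\mathrm e^{-\mu t}\omega(x_o)\qquad\forall t\ge0.\tag{1.4}$$

Every GAC system has such data (Lemma 2.3). Exponential controllability is the case $\omega(x)=|x|$. Our main result is as follows; the solution concepts are defined in §2.

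**Theorem 1.1.** *Let (1.1) be GAC with data $(\omega,M,\mu)$, and assume (1.3). Let $M'>M$, $\lambda\in(0,\mu)$, $\gamma\in\mathcal K_\infty$, and $s_0>0$ be arbitrary. Then there are a locally bounded feedback $K$ and a function $\hat\gamma\in\mathcal K_\infty$, equal to $\gamma$ on $[s_0,\infty)$, such that*

$$\omega(x(t))\le\max\big\{M'\mathrm e^{-\lambda t}\omega(x_o),\ \gamma(|u|_\infty),\ \hat\gamma(|d|_\infty)\big\}\tag{1.5}$$

*holds for sampling solutions and for Euler solutions of (1.2). In particular, (1.2) is ISS with respect to $(u,d)$ in both senses.*

The case $p=0$ contains both main theorems of [14]. The threshold $s_0$ cannot be removed (see §4). Condition (1.3) is optimal in the following sense.

**Theorem 1.2.** *Let $n\ge2$, and suppose $p(x^*,d^*)\notin\mathcal L(x^*)$ for some $x^*\ne0$ and some $d^*$. Assume that $G$ is real analytic, or that $G$ is $C^\infty$ and $\dim\mathcal L$ is constant near $x^*$. Then there is a drift $f$ for which (1.1) is GAC with some data $(\omega,1,\mu)$, and there are $M'>1$, $\gamma$, and $s_0$, such that no feedback achieves (1.5) for sampling solutions, for any $\lambda>0$.*

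Thus, for analytic $G$ and $n\ge2$, the conclusion of Theorem 1.1 holds for all drifts and data if and only if (1.3) holds. We do not claim that (1.3) is necessary for ISS with an unspecified estimate.

The feedback of [14] can chatter, and its Euler solutions can slide with controls far from the values of $K$. Ours avoids this away from the origin, however large the disturbances are. Let $\overline K(x)$ be the set of limits of $K(x_l)$ along sequences $x_l\to x$. No convex hull is taken.

**Theorem 1.3.** *The feedback in Theorem 1.1 can be chosen to be continuous almost everywhere and to have the following properties.*

*(a) Let $x(\cdot)$ be an Euler solution of (1.2) that does not vanish on a compact interval $I$. Then the feedback signals of the approximating sampling solutions converge strongly in $L^2(I)$ to a function $v$, and*

$$\dot x=f(x)+G(x)(v+u)+p(x,d),\qquad v(t)\in\overline K(x(t))\qquad\text{a.e. on }I.$$

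*(b) For each compact $Q\subset\mathbb R^n\setminus\{0\}$ and $N>0$, there are $C,\delta>0$ as follows. Suppose that $e\equiv0$, the sampling intervals are shorter than $\delta$, $|(u(t),d(t))|\le N$ for all $t$, and the samples $x_i=x(t_i)$ lie in $Q$ for $i_1\le i\le i_2$. Then*

$$\sum_{i=i_1}^{i_2-1}|K(x_{i+1})-K(x_i)|^2\le C\big(1+t_{i_2}-t_{i_1}+\operatorname{Var}_{[t_{i_1},t_{i_2}]}(u,d)\big).$$

For disturbances of bounded variation, part (b) bounds the number of control jumps exceeding a given size, independently of the sampling rate.

For general GAC systems, the patchy feedbacks of [1, 2] and the hybrid feedbacks of [8] tolerate perturbations that are sufficiently small. Large unmatched disturbances have been treated when an ISS CLF is given [12], under the structural conditions of almost disturbance decoupling [15], and when brackets of the input fields span the whole space. The closest result of the last kind that we know is due to Grushkovskaya and Zuyev [9], who use time-varying feedback and brackets of length at most three. The open loop imitation of bracket directions is classical [10]. Solutions without sliding appear in [1, 18] for undisturbed systems, and in [2] for small disturbances.

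Our tools include the stable bridges of Krasovskii and Subbotin [11], a local form of the discriminating domains of [6], and Bony's argument on normals and brackets [3]. The weighted inf-convolution in §3 follows ideas in [7, 21], and the proof of Theorem 1.3(a) adapts an argument of Bressan, Cellina, and Colombo [4]. Measuring observation errors by their variation comes from [2].

Section 2 gives the definitions and lemmas, and §3 proves the theorems. In §4 we treat the nonholonomic integrator and compare our feedback with that of [14]. Section 5 concerns systems that are not affine in the control.

## 2. Definitions and Main Lemmas

The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings, and $\mathbb R^n_*=\mathbb R^n\setminus\{0\}$. Controls and disturbances are measurable and essentially bounded, with norm $|\cdot|_\infty$. We work with a general system

$$\dot x=F(x,v,w),\qquad v\in\mathbb R^m,\ w\in\mathbb R^k,$$

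where $F$ is continuous, $F$ is Lipschitz in $x$ on each compact set of triples $(x,v,w)$, and $F(0,0,0)=0$.

**Definition 2.1.** The system $\dot x=F(x,v,0)$ is *GAC* if there are $\beta\in\mathcal{KL}$ and a nondecreasing $\sigma$ such that each $x_o$ has a control with $|v|_\infty\le\sigma(|x_o|)$ and $|x(t)|\le\beta(|x_o|,t)$ for all $t\geq 0$. It is *GAC with data* $(\omega,M,\mu)$ if this holds with (1.4) in place of the last inequality.

A *feedback* is a locally bounded map $K:\mathbb R^n\to\mathbb R^m$ with $K(0)=0$. A *partition* $\pi$ is a sequence $0=t_0<t_1<\cdots$ tending to infinity. Write

$$\Delta_i=t_{i+1}-t_i,\qquad \overline{\mathbf d}(\pi)=\sup_i\Delta_i,\qquad \underline{\mathbf d}(\pi)=\inf_i\Delta_i,\qquad e_i=e(t_i).$$

The *sampling solution* $x_\pi$ starts at $x_o$ and solves

$$\dot x=F(x,K(y_i),w(t))\ \text{ on }[t_i,t_{i+1}],\qquad y_i:=x_\pi(t_i)+e_i.$$

We measure the observation error by

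$$\|e\|_\pi=\sup_i|e_i|+\sup_{t\ge0}\sum_{t<t_{i+1}\le t+1}|e_{i+1}-e_i|.$$

An *Euler solution* is a locally uniform limit on $[0,\infty)$ of sampling solutions with the same $x_o$ and $w$, along which $\overline{\mathbf d}(\pi)\to0$ and $\|e\|_\pi\to0$.

**Definition 2.2.** An estimate such as (1.5) *holds for sampling solutions* if for all $\varepsilon,R,N>0$ there are $\delta,\kappa>0$ with the following property. Whenever

$$|x_o|\le R,\qquad |w|_\infty\le N,\qquad \overline{\mathbf d}(\pi)<\delta,\qquad \|e\|_\pi\le\kappa,$$

the solution $x_\pi$ exists on $[0,\infty)$ and satisfies the estimate with $\varepsilon$ added to its right side. *ISS* refers to an estimate $|x(t)|\le\beta(|x_o|,t)+\gamma(|w|_\infty)$ with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$.

If (1.5) holds for sampling solutions, then Euler solutions exist by the Arzelà–Ascoli theorem, and all of them satisfy (1.5) exactly. Since $\omega$ lies between two $\mathcal K_\infty$ functions of $|x|$, (1.5) implies ISS.

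These notions imply those of [14], where the errors satisfy $\sup|e|\le\kappa\,\underline{\mathbf d}(\pi)$. Indeed, that inequality gives $\|e\|_\pi\le5\kappa$ when $\overline{\mathbf d}(\pi)\le1$.

We call $(V,\zeta)$ a *regular pair* if $V$ is a size function, $\zeta:\mathbb R^n_*\to\mathbb R^n$, and for each compact $Q\subset\mathbb R^n_*$ there are $C,r>0$ such that

$$|\zeta(x)|\le C,\qquad V(y)\le V(x)+\langle\zeta(x),y-x\rangle+C|y-x|^2\tag{2.1}$$

for $x\in Q$ and $|y-x|\le r$. Exchanging $x$ and $y$ shows that (2.1) by itself makes $V$ locally Lipschitz on $\mathbb R^n_*$.

**Lemma 2.3.** *Every GAC system is GAC with data $(\omega,1,1/2)$ for some size function $\omega$.*

*Proof.* We use Rifford's theorem on semiconcave CLFs [17, 18], in the form given in [14, §2]. It provides a regular pair $(\omega,\zeta)$ and a nondecreasing $\alpha$ with

$$\min_{|v|\le\alpha(|x|)}\langle\zeta(x),F(x,v,0)\rangle\le-\omega(x)\qquad\forall x\ne0.$$

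By (2.1), for each $j\in\mathbb Z$ there is $\tau_j>0$ such that, if $2^j\le\omega(x)<2^{j+1}$, then holding a minimizing $v$ gives $\omega(x(t))\le\mathrm e^{-t/2}\omega(x)$ on $[0,\tau_j]$. Concatenate these steps. If their total duration is finite, the state reaches $0$ in that time, and we continue with $v=0$. The controls are bounded in terms of $|x_o|$ because $\omega$ is proper. ∎

**Lemma 2.4.** *Let $(V,\zeta)$ be a regular pair and $K$ a feedback. Put $\rho_i=(\overline{\mathbf d}(\pi)+\|e\|_\pi)\Delta_i+|e_{i+1}-e_i|$.*

*(a) For each compact $Q\subset\mathbb R^n_*$ and $N>0$ there is $C$ such that*

$$V(y_{i+1})\le V(y_i)+\int_{t_i}^{t_{i+1}}\langle\zeta(y_i),F(y_i,K(y_i),w(s))\rangle\,ds+C\rho_i\tag{2.2}$$

*whenever $y_i\in Q$, $|w|_\infty\le N$, and $\overline{\mathbf d}(\pi)+\|e\|_\pi\le1/C$.*

*(b) Let $\lambda>0$, let $\chi:\mathbb R^k\to[0,\infty)$ be continuous, and suppose*

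$$\langle\zeta(x),F(x,K(x),w)\rangle\le-\lambda V(x)\qquad\text{whenever }x\ne0\text{ and }\chi(w)\le V(x).\tag{2.3}$$

*Then $V(x(t))\le\max\{\mathrm e^{-\lambda t}V(x_o),|\chi\circ w|_\infty\}$ holds for sampling solutions.*

*Proof.* Suppose $y_i$ lies in a fixed compact set and $\overline{\mathbf d}(\pi)+\|e\|_\pi$ is small. Since $K$ is locally bounded, $x_\pi$ exists on $[t_i,t_{i+1}]$, and $|x_\pi(t)-y_i|=O(\overline{\mathbf d}(\pi)+\|e\|_\pi)$ there. Hence

$$y_{i+1}-y_i=\int_{t_i}^{t_{i+1}}F(y_i,K(y_i),w(s))\,ds+O(\rho_i),\qquad |y_{i+1}-y_i|^2=O(\rho_i).$$

Together with (2.1), this proves (a).

For (b), fix $\varepsilon\le1$, $R$, and $N$. Put $\eta=\varepsilon/5$ and $\ell=|\chi\circ w|_\infty$. Let $H$ bound $V$ on $\{|x|\le R\}$ and $\chi$ on $\{|w|\le N\}$, and apply (a) with $Q=\{\eta\le V\le H+1\}$. Take $\delta,\kappa\le1$ small, depending only on $\varepsilon,R,N$.

Suppose $V(y_i)\le H+1$. If $V(y_i)\ge\max\{\ell,\eta\}$, then (2.2) and (2.3) give $V(y_{i+1})\le\mathrm e^{-\lambda\Delta_i}V(y_i)+C\rho_i$. Otherwise $V(y_{i+1})\le\ell+2\eta$, by uniform continuity of $V$ on compact sets. So, as long as the preceding measurements lie in $\{V\le H+1\}$, induction gives

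$$V(y_i)\le\max\{\mathrm e^{-\lambda t_i}V(y_0),\ \ell+2\eta\}+C\sum_{l<i}\mathrm e^{-\lambda(t_i-t_{l+1})}\rho_l.$$

The $\rho_l$ with $t_{l+1}\in(t,t+1]$ sum to at most $3(\delta+\kappa)$. The last term is therefore at most $3C(\delta+\kappa)/(1-\mathrm e^{-\lambda})\le\eta$. Since $V(y_0)\le V(x_o)+\eta$, we get

$$V(y_i)\le\max\{\mathrm e^{-\lambda t_i}V(x_o),\ell\}+3\eta\le H+1,$$

so the induction continues for all $i$. Finally, for $t\in[t_i,t_{i+1}]$ we have $V(x_\pi(t))\le V(y_i)+\eta$ and $(\mathrm e^{-\lambda t_i}-\mathrm e^{-\lambda t})H\le\eta$. This proves (b). ∎

A vector $\nu$ is a (proximal) *normal* to a set $S$ at $\xi\in S$ if, for some $C$, we have $\langle\nu,\xi'-\xi\rangle\le C|\xi'-\xi|^2$ for all $\xi'\in S$. We recall the proof of a standard invariance criterion [3].

**Lemma 2.5.** *Let $S$ be relatively closed in an open subset $\Omega$ of a Euclidean space. Let $X(t,\xi)$ be locally Lipschitz in $\xi$, uniformly in $t$. Suppose $\langle\nu,X(t,\xi)\rangle\le0$ for all $t$, all $\xi\in S$, and all normals $\nu$ at $\xi$. Then a solution $\xi:[0,T]\to\Omega$ of $\dot\xi=X(t,\xi)$ that starts in $S$ stays in $S$.*

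*Proof.* Let $q(t)=\operatorname{dist}(\xi(t),S)^2$. While $q(t)$ is small, $\xi(t)$ has a nearest point $\xi'\in S$ in a fixed compact subset of $\Omega$, and $\xi(t)-\xi'$ is a normal at $\xi'$. Thus $\dot q=2\langle\xi(t)-\xi',X(t,\xi(t))\rangle\le2Lq$ a.e., where $L$ is a Lipschitz constant. Gronwall's inequality gives $q\equiv0$. ∎

We now fix $\lambda>0$ and add a scalar state $c$, which will represent the level of the new CLF:

$$\dot\xi=\hat F(\xi,v,w):=(F(z,v,w),-\lambda c),\qquad \xi=(z,c).\tag{2.4}$$

**Definition 2.6.** Let $B\subset\Omega$ be open subsets of $\mathbb R^n_*\times(0,\infty)$, and let $N,a\ge0$.

- An *$N$-trap* is a relatively closed set $S\subset\Omega$ such that $\min_{|w|\le N}\langle\nu,\hat F(\xi,v,w)\rangle\le0$ for all $\xi\in S$, all normals $\nu$ at $\xi$, and all $v\in\mathbb R^m$.
- An *$(N,a)$-bridge* is a compact set $Z\subset\Omega$ with the following property. For each $\xi\in Z\setminus B$ there are $h>0$ and a constant control $v$, with $|v|\le a$, such that for every constant $w$ with $|w|\le N$, the solution of (2.4) from $\xi$ stays in $Z$ on $[0,h]$.

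We say $F$ has the *trap property* if every $N$-trap is a $0$-trap, for all $\lambda$, $N$, and $\Omega$.

Compact subsets of $B$ are bridges. A finite union of bridges is a bridge, with the least of the numbers $N$ and the greatest of the numbers $a$.

**Lemma 2.7.** *If (1.3) holds, then $F(x,v,d)=f(x)+G(x)v+p(x,d)$ has the trap property.*

*Proof.* Let $S$ be an $N$-trap, and write its normals as $\nu=(\nu',\nu'')\in\mathbb R^n\times\mathbb R$. Call a vector field $X$ on $\mathbb R^n$ *tangent* if $\langle\nu',X(z)\rangle=0$ for all $(z,c)\in S$ and all normals there. The trap inequality holds for all $v\in\mathbb R^m$, so the columns of $G$ are tangent.

Let $X,Y$ be tangent and $C^2$, and let $(z,c)\in S$. By Lemma 2.5, short arcs of the fields $\pm(X,0)$ and $\pm(Y,0)$ that start in $S$ stay in $S$. The commutator of these flows gives points

$$(z+s^2[X,Y](z)+o(s^2),\ c)\in S\qquad\text{as }s\to0.$$

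Hence $\langle\nu',[X,Y](z)\rangle\le0$ for each normal at $(z,c)$. Exchanging $X$ and $Y$ gives equality.

It follows that all members of $\mathcal G$ are tangent. Since $z\neq0$ on $\Omega$, (1.3) gives $\langle\nu',p(z,d)\rangle=0$ for all $d$. So $S$ is a $0$-trap. ∎

**Lemma 2.8.** *Let $Z'$ be an $(N,a)$-bridge, let $E\subset\Omega$ be compact, and let $v$ be a right continuous step function on $[0,\tau]$ with $|v|\le a$. Suppose that all solutions of (2.4) from $E$, with this control and $|w|_\infty\le N$, stay in one compact subset of $\Omega$ on $[0,\tau]$ and end in $Z'$. Then $E$ lies in an $(N,a)$-bridge.*

*Proof.* Let $Y\subset[0,\tau]\times\Omega$ be the closure of the union of the graphs of these solutions. Let $Z$ be the union of $Z'$ and the projection of $Y$ to $\Omega$. Then $Z$ is compact and contains $E$.

Take $(t,\xi)\in Y$. The solutions are uniformly Lipschitz in time, so $\xi=\lim_l\xi_l(t)$ for a sequence of solutions $\xi_l$. If $t=\tau$, then $\xi\in Z'$. If $t<\tau$, choose a small $h>0$ such that $v$ is constant on $[t,t+h]$. Given $|w|\le N$, change the disturbance of each $\xi_l$ to the constant $w$ after time $t$. The new graphs still lie in $Y$. Letting $l\to\infty$, we see that the solution from $\xi$ with constant inputs $(v(t),w)$ stays in $Z$ for time $h$. ∎

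The next lemma turns undisturbed trajectories into bridges. Part (a) keeps the control bound, and part (b) allows disturbances of any size.

**Lemma 2.9.** *Let $E\subset\Omega$ be compact. Suppose that from each point of $E$, some control with $|v|_\infty\le a$ steers (2.4), with $w=0$, into $B$ without leaving $\Omega$.*

*(a) For some $N>0$, the set $E$ lies in an $(N,a)$-bridge.*

*(b) If $F$ has the trap property, then for every $N>0$ there is $a'$ such that $E$ lies in an $(N,a')$-bridge.*

*Proof.* (a) Fix $\xi\in E$. Its control is an a.e. limit of step functions bounded by $a$. By continuous dependence, we may assume it is itself a step function. Let $Z'\subset B$ be a closed ball about the endpoint of the trajectory. By continuous dependence again, Lemma 2.8 applies to a small closed ball about $\xi$ when $N$ is small. Finitely many such balls cover $E$.

(b) Let $A$ be the union of the interiors of all $(N,a')$-bridges, over all $a'$. Then $A$ is open, $B\subset A$, and each compact subset of $A$ lies in one such bridge. We claim that $S=\Omega\setminus A$ is an $N$-trap.

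If not, there are $\xi\in S$, a normal $\nu$ at $\xi$, a value $v$, and $\theta>0$ such that $\langle\nu,\hat F(\xi,v,w)\rangle\ge2\theta$ for all $|w|\le N$. Hold $v$ for a short time $\tau$, starting from $\xi$, and let $Y$ be the closure of the set of endpoints obtained with $|w|_\infty\le N$. Each $\xi'\in Y$ satisfies

$$\langle\nu,\xi'-\xi\rangle\ge\theta\tau,\qquad|\xi'-\xi|\le C\tau,$$

with $C$ independent of $\tau$. Since $\nu$ is a normal, $Y\subset\Omega\setminus S=A$ for small $\tau$. So a compact neighborhood of $Y$ lies in a bridge $Z'$, whose control bound we may take to exceed $|v|$. By Gronwall's inequality, Lemma 2.8 applies to $Z'$ and a small closed ball about $\xi$. Hence $\xi\in A$, a contradiction.

By the trap property, $S$ is a $0$-trap. By Lemma 2.5, an undisturbed trajectory in $\Omega$ that starts in $S$ stays in $S$, and so never reaches $B$. Therefore $E\subset A$. ∎

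## 3. Proofs of Theorems

We first construct the CLF.

**Proposition 3.1.** *Let $\dot x=F(x,v,0)$ be GAC with data $(\omega,M,\mu)$, and let $F$ have the trap property. Let $M'>M$, $\lambda\in(0,\mu)$, $\gamma\in\mathcal K_\infty$, and $s_0>0$. Then there are a regular pair $(V,\zeta)$ with $\omega\le V\le M'\omega$, a feedback $K_o$, and $\hat\gamma\in\mathcal K_\infty$ equal to $\gamma$ on $[s_0,\infty)$, such that*

$$\langle\zeta(x),F(x,K_o(x),w)\rangle\le-\lambda V(x)\qquad\text{whenever }x\ne0\text{ and }\hat\gamma(|w|)\le V(x).\tag{3.1}$$

*Proof. Step 1: Bridges.* Define $T>0$ by $3M\mathrm e^{-(\mu-\lambda)T}=1$. For $j\in\mathbb Z$, set $M_j=2^{j+2}M'$ and

$$\begin{aligned}
\Omega_j&=\{(z,c):\ \omega(z)<c<4M'\omega(z),\ \ 2^{j-1}\mathrm e^{-\lambda T}<c<2^{j+2}\},\\
B_j&=\{(z,c)\in\Omega_j:\ c>2M'\omega(z)\},\\
E_j&=\{(z,c):\ c=M'\omega(z),\ \ 2^j\le c\le2^{j+1}\}.
\end{aligned}$$

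Start (2.4) in $E_j$, with $w=0$ and a control that achieves (1.4). The ratio $\omega(z(t))/c(t)$ starts at $1/M'$ and is at most $(M/M')\mathrm e^{-(\mu-\lambda)t}<1$. It therefore first equals $1/(3M')$ at some time $t\le T$. At that time the trajectory is in $B_j$ and has not left $\Omega_j$. So Lemma 2.9 applies.

Choose $j_0$ with $M_{j_0}<\gamma(s_0)$. We take an $(N_j,a_j)$-bridge $Z_j\supset E_j$, relative to $B_j\subset\Omega_j$, as follows.

- For $j>j_0$, use Lemma 2.9(b) with $N_j=\gamma^{-1}(M_j)$.
- For $j\le j_0$, use Lemma 2.9(a). These $E_j$ lie in one bounded set, so we can use the same $a_j$ for all of them.

Reduce the numbers $N_j$, $j\le j_0$, so that they increase strictly with $j$, tend to $0$ as $j\to-\infty$, and are less than $s_0$. Let $g$ be the piecewise linear function on $[0,s_0]$ with $g(0)=0$, $g(N_j)=M_j$ for $j\le j_0$, and $g(s_0)=\gamma(s_0)$. Put $\hat\gamma=\max\{g,\gamma\}$ on $[0,s_0]$ and $\hat\gamma=\gamma$ beyond. Then $\hat\gamma\in\mathcal K_\infty$ and

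$$\hat\gamma(N_j)\ge M_j\qquad\forall j\in\mathbb Z.\tag{3.2}$$

*Step 2: The function $V$.* Since $Z_j\subset\Omega_j$ is compact, there is $\eta_j>0$ such that

$$(z,c)\in Z_j,\ \ |x-z|\le\eta_j\quad\Longrightarrow\quad(x,c)\in\Omega_j,\ \ \omega(x)\le2\omega(z).\tag{3.3}$$

Let $L_j$ be a Lipschitz constant for $F(\cdot,v,w)$ on $\{\omega\le2^{j+2}\}$, valid for $|v|\le a_j$ and $|w|\le N_j$. Put $\theta_j=1+2L_j/\lambda$, and choose $\Lambda_j$ with $\Lambda_jc^{\theta_j}\eta_j^2/4\ge M_j$ on $Z_j$.

Call $(j,z,c)$ *admissible for $x$* if $(z,c)\in Z_j$ and $|x-z|\le\eta_j$. Set $V(0)=0$ and, for $x\ne0$,

$$V(x)=\inf\big\{c+\Lambda_jc^{\theta_j}|x-z|^2:\ (j,z,c)\text{ is admissible for }x\big\}.$$

The point $(x,M'\omega(x))$ lies in some $E_j$, so $V\le M'\omega$. By (3.3), each admissible triple has $c>\omega(x)$, so $V\ge\omega$. Also by (3.3), each admissible triple satisfies

$$\frac{2^{j-1}\mathrm e^{-\lambda T}}{4M'}<\omega(x)<2^{j+2}.\tag{3.4}$$

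Thus only finitely many $j$ occur as $x$ ranges over a compact subset of $\mathbb R^n_*$, and the infimum is attained.

For each $x\ne0$, select a minimizing triple, and set $\zeta(x)=2\Lambda_jc^{\theta_j}(x-z)$. By (3.4),

$$V(x)\le M'\omega(x)<M_j,\tag{3.5}$$

so $|x-z|<\eta_j/2$ by the choice of $\Lambda_j$. The same triple is then admissible for every $y$ with $|y-x|\le\eta_j/2$, which gives

$$V(y)\le V(x)+\langle\zeta(x),y-x\rangle+\Lambda_jc^{\theta_j}|y-x|^2.$$

This proves (2.1). Together with $\omega\le V\le M'\omega$, it shows that $(V,\zeta)$ is a regular pair.

*Step 3: Decay.* The selected point $(z,c)$ is not in $B_j$, since otherwise (3.3) would give $V(x)\ge c>2M'\omega(z)\ge M'\omega(x)$. Let $K_o(x)$ be a control value $v$ provided by the bridge $Z_j$ at $(z,c)$, and put $K_o(0)=0$. By (3.4), $j$ is bounded above when $x$ is bounded. Since $a_j$ is constant for $j\le j_0$, the map $K_o$ is locally bounded.

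Suppose $\hat\gamma(|w|)\le V(x)$. By (3.2) and (3.5), $|w|\le N_j$. So the solution $(z(s),c(s))$ of (2.4) from $(z,c)$, with constant inputs $(v,w)$, gives admissible triples for $x$ for small $s\ge0$. By minimality, the right derivative of $c(s)+\Lambda_jc(s)^{\theta_j}|x-z(s)|^2$ at $0$ is nonnegative. With $q=\Lambda_jc^{\theta_j}|x-z|^2$, this reads

$$\langle\zeta(x),F(z,v,w)\rangle\le-\lambda c-\lambda\theta_jq.$$

Since $|\zeta(x)|\,|x-z|=2q$, we conclude that

$$\langle\zeta(x),F(x,v,w)\rangle\le-\lambda c-\lambda\theta_jq+2L_jq=-\lambda(c+q)=-\lambda V(x).\qquad∎$$

**Proof of Theorem 1.1.** Fix $\lambda_1\in(\lambda,\mu)$. By Lemma 2.7, Proposition 3.1 applies to $F(x,v,d)=f(x)+G(x)v+p(x,d)$ with the rate $\lambda_1$. Choose a smooth $a:\mathbb R^n\to[1,\infty)$ with

$$a(x)\ge|K_o(x)|+\gamma^{-1}(V(x)),$$

which is possible because the right side is locally bounded. For $x\ne0$, set

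$$b(x)=G(x)^T\zeta(x),\qquad\epsilon(x)=\frac{(\lambda_1-\lambda)V(x)}{a(x)},\qquad K(x)=-\frac{a(x)\,b(x)}{\sqrt{|b(x)|^2+\epsilon(x)^2}},\tag{3.6}$$

and set $K(0)=0$. Then $|K|\le a$, so $K$ is a feedback. Moreover,

$$\langle b,K\rangle\le-\frac{a|b|^2}{|b|+\epsilon}\le-a|b|+a\epsilon.$$

If $\gamma(|u|)\le V(x)$, it follows that

$$\langle b(x),K(x)+u\rangle\le\langle b(x),K_o(x)\rangle+(\lambda_1-\lambda)V(x).$$

Combining this with (3.1), at the rate $\lambda_1$, shows that (1.2) satisfies (2.3) with $w=(u,d)$ and $\chi(w)=\max\{\gamma(|u|),\hat\gamma(|d|)\}$. Lemma 2.4(b) and $\omega\le V\le M'\omega$ give (1.5) for sampling solutions, and hence for Euler solutions. ∎

**Proof of Theorem 1.2.** By Nagano's theorem [16] in the analytic case, and by Frobenius' theorem in the other, there is a smooth embedded submanifold $\Sigma\ni x^*$ with $T_x\Sigma=\mathcal L(x)$ for all $x\in\Sigma$. Choose a unit vector $\nu\perp\mathcal L(x^*)$ with $\langle\nu,p(x^*,d^*)\rangle>0$. Write $x-x^*=s\nu+y$ with $y\perp\nu$. There is $C>0$ such that $|s|\le C|x-x^*|^2$ for $x\in\Sigma$ near $x^*$.

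Let $P$ be a linear map that sends $\nu^\perp$ isometrically onto $(x^*)^\perp$ and satisfies $P\nu=x^*/(8C|x^*|^2)$. Since $n\ge2$, we can arrange that $\det P>0$. Join the identity to $P$ by a smooth path $P_t$, $t\in[0,1]$, of invertible matrices. Multiply the field $\dot P_tP_t^{-1}(x-x^*)$ by a smooth cutoff that equals $1$ near $x^*$ and has compact support in $\mathbb R^n_*$. The time one map $\Phi$ is a diffeomorphism. It equals $x^*+P(x-x^*)$ near $x^*$, and it is the identity outside that support.

Put $\omega=|\Phi|$. This is a size function, it is smooth without critical points on $\mathbb R^n_*$, and $\nabla\omega(x^*)$ is a positive multiple of $\nu$. For $x\in\Sigma$ near $x^*$,

$$\omega(x)^2\ge\omega(x^*)^2+\frac{s}{4C}+|y|^2\ge\omega(x^*)^2+\tfrac12|x-x^*|^2.\tag{3.7}$$

Let $\vartheta:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $x^*$, and compactly supported in $\{x\ne0:\langle\nabla\omega(x),p(x,d^*)\rangle>0\}$. Define

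$$f(x)=-\vartheta(x)\,p(x,d^*)-\tfrac12(1-\vartheta(x))\,\nabla(\omega^2)(x).$$

Then $f$ is locally Lipschitz, $f(x)=-x$ outside a compact subset of $\mathbb R^n_*$, and $\langle\nabla\omega,f\rangle<0$ on $\mathbb R^n_*$. Hence $\langle\nabla\omega,f\rangle\le-\mu\omega$ for some $\mu>0$, and (1.4) holds with $M=1$ and $v\equiv0$.

Choose $r>0$ so small that, in the closed ball of radius $r$ about $x^*$, the set $\Sigma$ is closed, (3.7) holds, and $\vartheta=1$. Take $x_o=x^*$, $u\equiv0$, and $d\equiv d^*$. Inside the ball the dynamics is $\dot x=G(x)v$. By Lemma 2.5, whatever the control, the state stays on $\Sigma$ until it reaches the boundary of the ball. By (3.7), either $\omega(x(t))\ge\omega(x^*)$ for all $t$, or $\omega(x(t))^2\ge\omega(x^*)^2+r^2/2$ for some $t$.

Now choose $M'>1$, $\gamma$, and $s_0$ with

$$(M')^2\omega(x^*)^2<\omega(x^*)^2+r^2/2,\qquad\gamma(|d^*|)<\omega(x^*),\qquad s_0=|d^*|>0.$$

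Each of the two alternatives contradicts (1.5), even with a sufficiently small fixed $\varepsilon$ added. ∎

**Proof of Theorem 1.3.** We use the feedback (3.6). Put

$$\psi(x,b)=a(x)\sqrt{|b|^2+\epsilon(x)^2},\qquad h(x,w)=f(x)+G(x)u+p(x,d),\qquad w=(u,d).$$

Then $K(x)=-\psi_b(x,b(x))$, where $\psi_b$ is the gradient in $b$. For $x$ in a compact subset of $\mathbb R^n_*$ and $b,b'$ in a ball, the maps $\psi$ and $\psi_b$ are Lipschitz, and for some $\theta>0$,

$$\psi(x,b')\ge\psi(x,b)+\langle\psi_b(x,b),b'-b\rangle+\theta|b'-b|^2.\tag{3.8}$$

If $x_l\to x\ne0$, then by (2.1) each cluster point $\zeta^*$ of $\zeta(x_l)$ satisfies

$$V(y)\le V(x)+\langle\zeta^*,y-x\rangle+C|y-x|^2\qquad\text{for $y$ near }x.\tag{3.9}$$

Where $V$ is differentiable, this forces $\zeta^*=\nabla V(x)$. By Rademacher's theorem, $K$ is continuous almost everywhere.

(a) Let $I=[s_1,s_2]$. For the $l$th approximating solution, let $y^l(t)$ be the most recent measurement at time $t$. Then $y^l\to x$ uniformly on $I$. The functions $\zeta^l=\zeta(y^l)$, $b^l=b(y^l)$, and $v^l=K(y^l)$ are uniformly bounded on $I$ for large $l$.

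Every subsequence has a further subsequence along which $\zeta^l\rightharpoonup\bar\zeta$ and $v^l\rightharpoonup v$ weakly in $L^2(I)$. Along it, $b^l\rightharpoonup\bar b:=G(x)^T\bar\zeta$. Passing to the limit in the integral equation gives $\dot x=h(x,w)+G(x)v$.

Let $t$ be an interior time at which $x$ and $V\circ x$ are differentiable. Applying (3.9) on both sides of $t$ shows that $\langle\zeta^*,\dot x(t)\rangle=(V\circ x)'(t)$ for every cluster point $\zeta^*$ of $\zeta^l(t)$. So $\langle\zeta^l,\dot x\rangle\to(V\circ x)'$ boundedly a.e., and

$$V(x(s_2))-V(x(s_1))=\int_I\big(\langle\bar\zeta,h(x,w)\rangle+\langle\bar b,v\rangle\big)\,dt.$$

Next sum (2.2) over the sampling intervals contained in $I$. The remainders and the contributions of the two end pieces tend to zero, so

$$V(x(s_2))-V(x(s_1))\le\int_I\langle\bar\zeta,h(x,w)\rangle\,dt+\liminf_l\int_I\langle b^l,v^l\rangle\,dt.$$

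Therefore $\liminf_l\int_I\langle b^l,v^l\rangle\ge\int_I\langle\bar b,v\rangle$.

Put $\tilde v^l=-\psi_b(y^l,\bar b)$, which converges in $L^\infty(I)$ to $-\psi_b(x,\bar b)$. Using (3.8) twice gives

$$2\theta\int_I|b^l-\bar b|^2\le\int_I\langle b^l-\bar b,\tilde v^l\rangle+\int_I\langle\bar b,v^l\rangle-\int_I\langle b^l,v^l\rangle.$$

The upper limit of the right side is at most $0$. Hence $b^l\to\bar b$ and $v^l\to v=-\psi_b(x,\bar b)$ strongly. A further subsequence of $v^l$ converges a.e., so $v(t)\in\overline K(x(t))$ a.e.

If $(\bar\zeta',\bar b',v')$ comes from another subsequence, then $G(x)v=G(x)v'$, because both controls produce $x(\cdot)$. So

$$\langle\bar b-\bar b',v-v'\rangle=\langle\bar\zeta-\bar\zeta',G(x)(v-v')\rangle=0.$$

By (3.8), $\bar b=\bar b'$, and hence $v=v'$. Thus the whole sequence converges.

(b) Write $\zeta_i=\zeta(x_i)$, $v_i=K(x_i)$, $w_i=w(t_i)$, and $D_i=\Delta_i+\operatorname{Var}_{[t_i,t_{i+1}]}w$. Constants below depend only on $Q$ and $N$. For small $\delta$, we have $|x_{i+1}-x_i|\le C\Delta_i$ and

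$$\frac{x_{i+1}-x_i}{\Delta_i}=h(x_i,w_i)+G(x_i)v_i+O(D_i).$$

Adding the inequalities (2.1) based at $x_i$ and at $x_{i+1}$ gives $\langle\zeta_{i+1}-\zeta_i,x_{i+1}-x_i\rangle\le C\Delta_i^2$. Therefore

$$\langle\zeta_{i+1}-\zeta_i,\ h(x_i,w_i)+G(x_i)v_i\rangle\le CD_i.\tag{3.10}$$

Let $\mathcal H(x,\zeta,w)=\langle\zeta,h(x,w)\rangle-\psi(x,G(x)^T\zeta)$, and put $\mathcal H_i=\mathcal H(x_i,\zeta_i,w_i)$ and $J_i=|G(x_i)^T(\zeta_{i+1}-\zeta_i)|$. By (3.8) and (3.10),

$$\mathcal H(x_i,\zeta_{i+1},w_i)\le\mathcal H_i+CD_i-\theta J_i^2.$$

Since $\mathcal H$ is Lipschitz in $(x,w)$ on the relevant compact set, we get $\theta J_i^2\le\mathcal H_i-\mathcal H_{i+1}+CD_i$. Also $|v_{i+1}-v_i|\le C(J_i+\Delta_i)$, because $\psi_b$ and $G$ are Lipschitz there. Summing over $i$ proves (b), since the $\mathcal H_i$ are bounded. ∎

## 4. Stabilization of the Perturbed Nonholonomic Integrator

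Consider Brockett's system [5] with a disturbance in every equation:

$$\dot x_1=v_1+d_1,\qquad\dot x_2=v_2+d_2,\qquad\dot x_3=x_1v_2-x_2v_1+d_3.\tag{4.1}$$

The direction $(0,0,1)^T$ is nowhere in the span of the two input fields. It is parallel to their bracket, however, so $\mathcal L(x)=\mathbb R^3$ and (1.3) holds.

The undisturbed system is GAC with data $(|\cdot|,M,\mu)$ for all $M>1$ and $\mu>0$. To see this, choose $\eta\in(0,1)$ and $\tau>0$ with $\sqrt{1+\eta^2}\,\mathrm e^{\mu\tau}\le M$. Given $x_o\ne0$, move the point $(x_1,x_2)$ at speed $(2|x_o|+1/\eta)/\tau$ in three stages:

1. Move radially to the circle of radius $\eta|x_o|$.
2. Follow that circle, in the direction that reduces $|x_3|$, until $x_3=0$.
3. Move radially to the origin.

Radial motion leaves $x_3$ unchanged, and the three arcs have lengths at most $|x_o|$, $1/\eta$, and $|x_o|$. So the origin is reached by time $\tau$, and $|x(t)|\le\sqrt{1+\eta^2}\,|x_o|$ on the way.

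For any $M'>1$, $\lambda>0$, $\gamma\in\mathcal K_\infty$, and $s_0>0$, Theorem 1.1 now gives a feedback whose Euler solutions satisfy

$$|x(t)|\le\max\{M'\mathrm e^{-\lambda t}|x_o|,\ \gamma(|u|_\infty),\ \hat\gamma(|d|_\infty)\}.\tag{4.2}$$

**Remark 4.1.** One cannot take $s_0=0$. Suppose (4.2) holds for sampling solutions, and $|K|\le k$ on the unit ball. Take $x_o=0$, $u\equiv0$, and $d\equiv(0,0,s)^T$, with $s>0$ so small that $\hat\gamma(s)<1$. An Euler solution then has $|x(t)|\le\hat\gamma(s)$ and $\dot x_3\ge s-k\hat\gamma(s)$. Since it is bounded, $\hat\gamma(s)\ge s/k$. Thus no locally bounded feedback achieves the gain $s^2$.

**Remark 4.2.** The feedback of [14] is $K_1(x)-V(x)\operatorname{sgn}(G(x)^T\zeta(x))$, where $V$ is a CLF for (1.1), $K_1$ is an associated stabilizer, and the sign is taken componentwise. Consider

$$\dot x=-x+G(x)v+(0,0,x_3d)^T,$$

with $G$ as in (4.1). One may take $V(x)=|x|^2$ and $K_1=0$. The resulting feedback vanishes on the $x_3$-axis, however much its gain is raised, and $d\equiv2$ produces unbounded solutions there. Theorem 1.1 nevertheless applies to this system.

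**Remark 4.3.** For $\dot x_1=-x_1$, $\dot x_2=-x_2+v+u$, the same choices give $K(x)=-|x|^2\operatorname{sgn}x_2$. Take $x_o=(2,0)^T$ and $u\equiv1$. For $t<\ln2$, Euler solutions slide along $x_2=0$ with effective control $-1$, while $\overline K(x)=\{0,\pm x_1^2\}$ and $x_1^2>1$. So the feedback of [14] need not have the property in Theorem 1.3(a).

## 5. ISS for Fully Nonlinear GAC Systems

For systems that are not affine in the control, GAC does not imply ISS with respect to actuator errors [14, 20]. In [14], a weaker property is obtained, in which the error is first multiplied by a state dependent matrix. Under the following condition, no such rescaling is needed.

**Proposition 5.1.** *Let $\dot x=F(x,v,0)$ be GAC with data $(\omega,M,\mu)$. Suppose that for all $x\ne0$, $\nu\in\mathbb R^n$, and $N>0$,*

$$\sup_v\min_{|w|\le N}\langle\nu,F(x,v,w)\rangle=\sup_v\langle\nu,F(x,v,0)\rangle,\tag{5.1}$$

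*where the value $+\infty$ is allowed. Let $M',\lambda,\gamma,s_0$ be as in Theorem 1.1. Then there are a feedback $K$ and $\hat\gamma\in\mathcal K_\infty$, equal to $\gamma$ on $[s_0,\infty)$, such that*

$$\omega(x(t))\le\max\{M'\mathrm e^{-\lambda t}\omega(x_o),\ \hat\gamma(|w|_\infty)\}$$

*holds for sampling and Euler solutions of $\dot x=F(x,K(x+e),w)$.*

*Proof.* If $(\nu',\nu'')$ is a normal to an $N$-trap at $(z,c)$, then $\min_{|w|\le N}\langle\nu',F(z,v,w)\rangle\le\lambda c\nu''$ for all $v$. By (5.1), $\langle\nu',F(z,v,0)\rangle\le\lambda c\nu''$ for all $v$. So $F$ has the trap property. Now apply Proposition 3.1 and Lemma 2.4(b). ∎

This identifies the actuator nonlinearities for which GAC always implies input to state stabilization.

**Corollary 5.2.** *Let $\varphi:\mathbb R^m\to\mathbb R^q$ be continuous, with $\varphi(0)=0$. The following are equivalent.*

*(i) Every GAC system $\dot x=f(x)+G(x)\varphi(v)$, in any dimension, with $f,G$ locally Lipschitz and $f(0)=0$, has a feedback $K$ for which $\dot x=f(x)+G(x)\varphi(K(x+e)+u)$ is ISS for sampling solutions.*

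*(ii) For all $\nu\in\mathbb R^q$ and $N>0$,*

$$\sup_v\min_{|u|\le N}\langle\nu,\varphi(v+u)\rangle=\sup_v\langle\nu,\varphi(v)\rangle.$$

*Proof.* Condition (ii) implies (5.1), so (i) follows from Lemma 2.3 and Proposition 5.1.

Suppose (ii) fails for some $\nu$ and $N$. The left side is then smaller than the right, and we choose $\theta$ strictly between them. The scalar system $\dot x=x(\theta-\langle\nu,\varphi(v)\rangle)$ is GAC, by a constant control. However, for each held value $v$ there is $u$ with $|u|\le N$ and $\langle\nu,\varphi(v+u)\rangle<\theta$. Choosing such a $u$ on each sampling interval makes $|x_\pi|$ nondecreasing, for any feedback and any partition. For large $|x_o|$, this contradicts ISS. ∎

**Remark 5.3.** Condition (ii) holds if $\varphi(v)=(\varphi_1(v_1),\dots,\varphi_m(v_m))$ with each $\varphi_i$ monotone. Indeed, one can shift each $v_i$ by $N$ in the direction in which $\nu_i\varphi_i$ is nondecreasing. This covers saturations and dead zones. No neutral stability assumption, such as the one used for the finite gain results of [13], is needed for ISS.
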